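# The Approximation Power of Stable and Robust LPV State-Space Models under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct parameterizations of *linear parameter-varying state-space* (LPV-SS) models use a constant Lyapunov matrix to guarantee a Lipschitz bound γ for every scheduling signal. This paper determines what such models can approximate when their order is free and the sampling is fast. The plants are stable, strictly proper, continuous-time LPV systems, and the error is an induced norm, uniform over a class of scheduling signals.

Suppose that the scheduling and its first $k$ derivatives range over compact convex neighborhoods of the origin, and that the plant is minimal at the origin. Then it can be approximated at level γ if and only if it has, up to arbitrarily small slack, a quadratic storage function depending on the scheduling and its first $k-1$ derivatives. For $k=1$, constant Lyapunov matrices are therefore exactly as expressive as parameter-dependent ones. In that case, a strict certificate gives error ε at level $(1+\eta)\gamma$ with $O(\eta^{-1}\log^2(1/\varepsilon))$ states.

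For compact quasi-analytic scheduling classes, which include band-limited scheduling, every stable plant can be approximated at its true gain. Among Denjoy–Carleman classes, quasi-analyticity is also necessary for this.

## I. Introduction

Models learned from data are often used under conditions that the data did not cover, so it is valuable to build stability and robustness into the model class. *Direct* parameterizations do this without constraining the training problem. They are available for recurrent networks [3], [4], LPV input-output models [5] and structured state-space models [6]. For LPV-SS models, Verhoek, Wang and Tóth [1] obtained one from the Cayley transform. Their models depend only on the current scheduling value, and a constant Lyapunov matrix makes them γ-Lipschitz for every scheduling sequence.

This raises the question of which systems the guarantee excludes. For static Lipschitz networks, universality theorems are now known [7], [8]. In the LPV setting, the existing theory suggests a severe restriction. Physical scheduling signals have bounded rates, and many systems can then be certified only by Lyapunov functions that depend on the scheduling [9], [10], possibly together with its derivatives [11]. Exact gain tests for switched systems use path-dependent or non-quadratic storage functions [12], [13]. A scheduling-dependent state transformation makes the Lyapunov matrix constant, but introduces derivatives of the scheduling into the coefficients [2].

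Nor do extra states help with exact realization under arbitrary switching, because quadratic certificates pass to minimal realizations [14]. Recent work characterizes stable LPV input-output maps under arbitrary scheduling, and names input-output tests for quadratic Lyapunov functions as a future direction [15].

We show that the situation is different for *approximation* on a restricted scheduling class. For stable, strictly proper, continuous-time plants and sufficiently fast sampling, the contributions are as follows.

1. Under convex bounds on the scheduling and its first $k$ derivatives, the models of [1] approximate every plant with a quadratic storage function depending on $p,\dot p,\dots,p^{(k-1)}$. The bound γ is preserved. For plants that are minimal at $p=0$, this condition is also necessary, up to arbitrarily small slack (Thm. 1).
2. For a strict certificate depending on $p$ alone, and any fixed increase of γ, the required order is polylogarithmic in the accuracy (Thm. 2).
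3. On compact quasi-analytic scheduling classes, the models are universal at the true gain. On every non-quasi-analytic Denjoy–Carleman class, some second-order plant cannot be approximated at any finite level (Thms. 3 and 4).

The approximating model has no access to derivatives of the scheduling. It remains γ-Lipschitz when the rate bounds are violated, even if the plant then becomes unstable.

The construction uses two ideas from other fields. The first is the representation of dissipative evolutions as averages of unitary ones, due to An, Liu and Lin [16], with the fast quadrature developed by Low and Somma [17]. The second is the realization of a unitary connection by a moving subspace, due to Narasimhan and Ramanan [18]. We also use input and output filtering [19] and the self-adjoint linearization of matrix polynomials [20]. The versions needed here are proved in the Appendix.

Section II states the problem and Section III solves it. Section IV gives examples, and Section V concludes.

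*Notation.* We write $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|$ for $L_2$ and $\ell_2$ norms and the norms they induce. The conjugate transpose of $A$ is $A^*$, and $X[x]=x^\top Xx$. The letter $c$ denotes constants that may change between occurrences. Relations involving time derivatives hold almost everywhere.

## II. Problem Statement

Let $\mathbb P\subset\mathbb R^m$ be compact. We consider models

$$\begin{bmatrix}z_{j+1}\\ y_j\end{bmatrix}=W(p_j)\begin{bmatrix}z_j\\ u_j\end{bmatrix},\qquad z_0=0. \tag{1}$$

A bias term has no effect on increments and is omitted. Let $\mathscr M^\gamma$ be the set of models generated by the parameterization of [1, Thm. 2], with any order, any positive regularization constant, and any feedforward ReLU network as the free map $\phi$. Each of them has a constant $\mathcal X\succ0$ such that, for all $p$,

$$W(p)^\top\operatorname{diag}(\mathcal X,I)\,W(p)\prec\operatorname{diag}(\mathcal X,\gamma^2I). \tag{2}$$

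The *plant* is a real system of order $n$,

$$\dot x=A(p)x+B(p)u,\qquad y=C(p)x, \tag{3}$$

with coefficients continuous on $\mathbb P$. A *scheduling class* $\mathcal P$ is a nonempty shift-invariant set of functions $\mathbb R\to\mathbb P$ with a common Lipschitz constant. The plant is *stable on* $\mathcal P$ if its transition matrices decay exponentially, uniformly in $p\in\mathcal P$. It then defines operators $G_p$ on $L_2[0,\infty)$ with $x(0)=0$. Its true gain is

$$\|G\|_{\mathcal P}=\sup_{p\in\mathcal P}\|G_p\|.$$

For a sampling time $h$, let $E_h:\ell_2\to L_2$ be the isometry given by $(E_hv)(t)=h^{-1/2}v_j$ on $[jh,(j+1)h)$. Then $E_h^*G_pE_h$ is the plant with held input and averaged output. The error of a model $\mathcal M$ is

$$d_h(G,\mathcal M)=\sup_{p\in\mathcal P}\big\|E_h^*G_pE_h-\mathcal M_{p,h}\big\|,$$

where $\mathcal M_{p,h}$ is the operator of (1) along $p_j=p(jh)$.

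**Definition 1.** Let $\gamma>0$. A plant that is stable on $\mathcal P$ is *γ-approximable on* $\mathcal P$ if

$$\lim_{h\to0}\ \inf_{\mathcal M\in\mathscr M^\gamma}d_h(G,\mathcal M)=0.$$

**Problem 1.** Characterize the γ-approximable plants, and determine when every stable plant is approximable at its true gain.

**Remark 1.**

- Since $E_hE_h^*\to I$ strongly, γ-approximability implies $\gamma\ge\|G\|_{\mathcal P}$.
- Accuracy is required on $\mathcal P$, over an infinite horizon. The guarantee (2) holds for all scheduling sequences.

For $k\ge1$ and compact sets $V_0=\mathbb P,V_1,\dots,V_k\subset\mathbb R^m$, define

$$\mathcal P_k=\{p\in C^{k-1}:\ p^{(k-1)}\text{ is Lipschitz and }p^{(j)}(t)\in V_j\text{ for }0\le j\le k\}.$$

Thus $\mathcal P_1$ is the usual rate-bounded class. For $1\le r\le k$, put

$$\xi_r=(p,\dot p,\dots,p^{(r-1)})\in\Xi_r:=V_0\times\dots\times V_{r-1}.$$

For a symmetric matrix $X$ that varies along a scheduling trajectory, put

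$$\mathcal L_\gamma(X)=\dot X+A^\top X+XA+C^\top C+\gamma^{-2}XBB^\top X.$$

## III. Main Results

We first show that derivatives of the scheduling can be removed from a system without losing its certificate. We then apply this to classes with finitely many and with infinitely many derivative bounds.

### A. Certified systems

In this subsection and in Lemmas 1–3, $\mathcal P\subseteq\mathcal P_k$ is a scheduling class. A *system* is a family of equations $\dot x=Ax+Bu$, $y=Cx$, indexed by $p\in\mathcal P$. Its coefficients are measurable in time, uniformly bounded and possibly complex. It is *certified with margin* $a>0$ if

$$A+A^*+BB^*+C^*C\preceq-2aI. \tag{4}$$

We use three elementary facts.

**(F1)** Condition (4) is equivalent to

$$\tfrac{d}{dt}|x|^2+|y|^2-|u|^2\le-2a|x|^2-|u-B^*x|^2 \tag{5}$$

for all $x,u$, and also to (5) without its last term. A certified system is therefore stable and has gain at most one. If $x(0)=0$, then $2a\|x\|^2\le\|u\|^2$.

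**(F2)** Cascades of certified systems are certified, by adding the inequalities (5). So are combinations $\sum c_jG_j$ with $\sum|c_j|\le1$. To see this, feed $|c_j|^{1/2}u$ to the $j$th system, weight its output by $c_j|c_j|^{-1/2}$, and use the Cauchy–Schwarz inequality. The orders add.

**(F3)** For a stable system, $(d/dt-A)^{-1}$ is bounded on $L_2$, uniformly in $p$. By a Neumann series, this persists under uniformly small perturbations of the coefficients. The operator depends continuously on such perturbations in $\|\cdot\|_{\mathcal P}$, and holomorphically on a complex parameter entering $A$ affinely.

For $1\le r\le k$, consider the systems whose coefficients are continuous functions of $\xi_r$ and satisfy (4), with some margin, at *every* point of $\Xi_r$. Let $\mathcal C_r$ be the closure of their operators in $\|\cdot\|_{\mathcal P}$. By (F2), $\mathcal C_r$ is absolutely convex.

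**Proposition 1.** *Let $\hat G$ be the operator of a system of order $N$ whose coefficients are continuous functions of $p$ satisfying (4) on $\mathbb P$. Suppose that the plant satisfies $\|G-\gamma\hat G\|_{\mathcal P}<\varepsilon$. Then, for all small $h$, some $\mathcal M\in\mathscr M^\gamma$ of order $2N$ has $d_h(G,\mathcal M)<\varepsilon$. In particular, the plant is γ-approximable if $G/\gamma\in\mathcal C_1$.*

*Proof.* Restrict to real inputs, take the real part of the output, and split the state into real and imaginary parts. This gives a real certified system of order $2N$ and does not increase the error.

Freeze $p$ and apply the input $u\equiv h^{-1/2}v$ on $[0,h]$. Let $M(p)$ be the resulting linear map

$$(x(0),v)\mapsto\Big(x(h),\ h^{-1/2}\int_0^hy\,dt\Big).$$

Integrating (5) gives $|M(p)|<1$, because the integrated right-hand side vanishes only if $x\equiv0$ and $v=0$. The model $W=M\operatorname{diag}(I,\gamma I)$ therefore satisfies (2) with $\mathcal X=I$.

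Its operator is $\gamma E_h^*\hat G_{\bar p}E_h$, where $\bar p$ holds the samples of $p$. As $h\to0$, we have $\bar p-p\to0$ uniformly on $\mathcal P$. By (F3), the error is below ε for small $h$.

Finally, $M$ is continuous and $\max_{\mathbb P}|M|<1$. The inversion formulas in the proof of [1, Lemma 1], with the symmetric square root and a sufficiently small regularization constant, express $M$ through a continuous free map $\phi$. Approximate $\phi$ uniformly on $\mathbb P$ by a ReLU network. Since $\max_{\mathbb P}|M|<1$, this changes the model operator arbitrarily little. ∎

The next proposition is the main construction.

**Proposition 2.** *Write $\xi=\xi_k$, with components $\xi^j$. Consider a system with coefficients*

$$A=A_0(\xi)+\sum_j\dot\xi^jA_j(\xi),\qquad B(\xi),\qquad C(\xi), \tag{6}$$

*where all functions are continuous on $\Xi_k$. If (4) holds along the trajectories in $\mathcal P$, then its operator belongs to $\mathcal C_1$.*

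*Proof.* Put

$$R=-\tfrac12(A+A^*+BB^*+C^*C)-aI, \tag{7}$$

and let $G^s$ be the operator obtained by replacing $A$ with $A+(1-s)R$. By Lemma 1, the given operator lies in the closed absolutely convex hull of $\{G^{i\lambda}:\lambda\in\mathbb R\}$.

For $s=i\lambda$, the state matrix is affine in $\dot\xi$, and its Hermitian part is identically

$$-aI-\tfrac12(BB^*+C^*C).$$

Thus $\dot\xi$ enters only through skew-Hermitian terms, and the remaining coefficients satisfy (4) on all of $\Xi_k$. Lemma 2 gives $G^{i\lambda}\in\mathcal C_k$, and Lemma 3 gives $\mathcal C_k\subseteq\dots\subseteq\mathcal C_1$. ∎

We apply this after a change of coordinates. If $X\succ0$ and $\Theta=X^{1/2}$, then $G/\gamma$ has the realization

$$\tilde A=(\Theta A+\dot\Theta)\Theta^{-1},\qquad\tilde B=\gamma^{-1}\Theta B,\qquad\tilde C=C\Theta^{-1}. \tag{8}$$

Since $\dot X=\Theta\dot\Theta+\dot\Theta\Theta$, it satisfies

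$$\tilde A+\tilde A^\top+\tilde B\tilde B^\top+\tilde C^\top\tilde C=\Theta^{-1}\mathcal L_\gamma(X)\Theta^{-1}. \tag{9}$$

### B. Finitely many derivative bounds

**Theorem 1.** *Let $k\ge1$, and let $V_0,\dots,V_k$ be compact and convex with the origin in their interiors. Let the plant be stable on $\mathcal P_k$. Consider the following statements.*

*(i) The plant is γ-approximable on $\mathcal P_k$.*

*(ii) For every $\delta\in(0,1)$, there is a smooth positive definite matrix function $X$ on $\mathbb R^{mk}$ such that*

$$\mathcal L_{\gamma+\delta}\big(X(\xi_k)\big)\preceq2\delta X(\xi_k)\quad\text{along every }p\in(1-\delta)\mathcal P_k. \tag{10}$$

*Then (ii) implies (i). If $(A(0),B(0),C(0))$ is controllable and observable, the two statements are equivalent.*

For $k=1$ and $\delta=0$, (10) is the classical parameter-dependent bounded real inequality [9]. Any smooth positive definite solution of that inequality satisfies (ii).

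*Proof.* **Sufficiency.** Let $G_\delta$ be the plant with coefficients

$$A((1-\delta)p)-2\delta I,\qquad\tfrac{\gamma}{\gamma+\delta}B((1-\delta)p),\qquad C((1-\delta)p).$$

For this plant, $X_\delta=X((1-\delta)\xi_k)$ satisfies $\mathcal L_\gamma(X_\delta)\preceq-2\delta X_\delta$ along $\mathcal P_k$. The realization (8) has the form (6), and it is certified by (9). Hence $G_\delta/\gamma\in\mathcal C_1$ by Prop. 2. By (F3), $G_\delta\to G$ as $\delta\to0$. Thus $G/\gamma\in\mathcal C_1$, and Prop. 1 gives (i).

**Necessity.** Fix δ and put $r=1-\delta$.

*Step 1: A storage function without regularity.* We apply Lemma 4. The nodes are the values of $\xi_k$ attained by trajectories in $r\mathcal P_k$. The arcs are the segments of trajectories in $\mathcal P_k$ that have dyadic length and whose initial and final values of $\xi_k$ are nodes. Conditions (a) and (b) of the lemma are immediate.

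For (c), take a smooth $\chi:\mathbb R\to[0,1]$ that equals one near zero and is supported in $(-1,1)$. For $p\in r\mathcal P_k$ and $j\le k$,

$$\big(\chi(t/\ell)p(t)\big)^{(j)}=\chi(t/\ell)p^{(j)}(t)+O(1/\ell).$$

For a sufficiently large integer $\ell$, independent of $p$, this belongs to $rV_j+(1-r)V_j=V_j$. The two halves of this trajectory are the required connecting arcs.

We obtain matrices $c_1I\preceq X_\zeta\preceq c_2I$ satisfying (17). Put $X_\zeta=c_1I$ when $\zeta\in\mathbb R^{mk}$ is not a node.

*Step 2: An invariant integral.* Fix a real monic polynomial $f$ of degree $k$ with simple roots, all on the imaginary axis. Let $q_\zeta$ solve $f(d/dt)q=0$ with $(q,\dots,q^{(k-1)})(0)=\zeta$. This vector evolves as $e^{\Omega t}\zeta$, where the group $e^{\Omega t}$ preserves some Euclidean norm.

The function $\zeta\mapsto X_\zeta$ may be nonmeasurable. We therefore use a positive linear functional $\Lambda$ on the bounded functions of bounded support on $\mathbb R^{mk}$. We require it to equal the Lebesgue integral on continuous functions, and to be invariant under translations and under $e^{\Omega t}$.

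Such a functional exists. An ultrafilter limit of Riemann sums is a positive extension of the integral. The set of all positive extensions is convex and compact under pointwise convergence. By the Markov–Kakutani theorem, its translation-invariant elements form a nonempty compact convex set. The commuting, volume-preserving maps $e^{\Omega t}$ act on that set, and a second application of the theorem gives $\Lambda$.

*Step 3: Smoothing.* Let $0<s<1$. Choose a smooth, compactly supported probability density $\rho$ that is invariant under $e^{\Omega t}$. Make its support so small that $q_\zeta\in(1-s)r\mathcal P_k$ for $\zeta\in\operatorname{supp}\rho$. Define

$$X(\xi)=\Lambda\big(\zeta\mapsto\rho(\zeta-s\xi)X_\zeta\big).$$

Then $c_1I\preceq X\preceq c_2I$. The function $X$ is smooth, because $\Lambda$ is positive and the difference quotients of $\rho$ and of its derivatives converge uniformly.

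Let $p\in r\mathcal P_k$. By invariance,

$$X(\xi_k(t))=\Lambda\big(\zeta\mapsto\rho(\zeta)X_{s\xi_k(t)+e^{\Omega t}\zeta}\big). \tag{11}$$

For $\zeta\in\operatorname{supp}\rho$, the trajectory $sp+q_\zeta$ belongs to $r\mathcal P_k$ by convexity. Its node at time $t$ is the subscript in (11). It stays within $(1-s)\operatorname{diam}\mathbb P$ of $p$. The plant coefficients along the two trajectories therefore differ by at most $\omega_s$, where $\omega_s\to0$ as $s\to1$.

Fix a time $t$ at which (11) is differentiable, a state $x$ and a constant input $u$. Apply (17) to $sp+q_\zeta$ on $[t,t+T]$, with $T$ dyadic. Uniformly in $\zeta$, the final state differs from

$$x+T\big(A(p(t))x+B(p(t))u\big)$$

by at most $T(\omega_s+o(1))(|x|+|u|)$. Multiply by $\rho$, apply $\Lambda$, divide by $T$ and let $T\to0$. This gives

$$\dot X[x]+2x^\top X(Ax+Bu)+|Cx|^2\le\gamma^2|u|^2+c\,\omega_s(|x|^2+|u|^2),$$

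where $c$ does not depend on $s$, $p$ or $t$.

Choose $s$ so that $c\omega_s\le\min(2\delta c_1,\delta^2)$. The right-hand side is then at most $(\gamma+\delta)^2|u|^2+2\delta X[x]$. Taking $u=(\gamma+\delta)^{-2}B^\top Xx$ gives (10). ∎

When the certificate depends on $p$ alone, few additional states are needed.

**Theorem 2.** *Let $\mathcal P$ be any scheduling class. Suppose that $X(p)\succ0$ is continuously differentiable near $\mathbb P$ and that, for some $0<a\le\bar a$,*

$$-2\bar aX\preceq\mathcal L_\gamma(X)\preceq-2aX\quad\text{along }\mathcal P.$$

*Let $0<\eta\le1$ and $0<\varepsilon\le1/2$. For all sufficiently small $h$, there is a model $\mathcal M\in\mathscr M^{(1+\eta)\gamma}$ with $d_h(G,\mathcal M)\le\varepsilon\gamma$ and order at most*

$$c_0\,mn\,\frac{\bar a}{a\eta}\,\log^2\frac1\varepsilon,$$

*where $c_0$ is an absolute constant.*

The lower inequality always holds for some $\bar a$, since the rates are bounded.

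*Proof.* By (9), the realization (8) has margin $a$, and its matrix (7) satisfies $0\preceq R\preceq(\bar a-a)I$. Apply Lemma 1 with $q=O(\log(1/\varepsilon))$, chosen to give an error of at most $\varepsilon/2$.

As in the proof of Prop. 2, Lemma 2 applies to each $G^{i\lambda_j}$, now with $r=1$. It approximates $G^{i\lambda_j}$ within $\varepsilon/8$ by a system of order $2mn$ that depends only on $p$ and satisfies (4) on $\mathbb P$.

Combine these systems with weights $c_j/(1+\eta)$ by (F2), and call the result $\hat G$. Then

$$\|G-(1+\eta)\gamma\hat G\|_{\mathcal P}\le\tfrac34\varepsilon\gamma.$$

Prop. 1 gives a model of order at most $68\,mn\,q^2\bar a/(a\eta)$. ∎

### C. Universality at the true gain

We give $C^\infty$ the topology of locally uniform convergence of all derivatives. A class $\mathcal P\subset C^\infty$ is *quasi-analytic* if any two of its members with the same Taylor coefficients at $t=0$ coincide.

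**Theorem 3.** *Let the scheduling class $\mathcal P$ be quasi-analytic and compact in $C^\infty$. Then every plant that is stable on $\mathcal P$ is γ-approximable for every positive $\gamma\ge\|G\|_{\mathcal P}$.*

By Bernstein's inequality, this covers the class of all $\mathbb P$-valued signals with spectrum in a fixed compact interval.

*Proof.* By scaling, closedness of $\mathcal C_1$ and Prop. 1, it suffices to show that $\|G\|_{\mathcal P}<1$ implies $G\in\mathcal C_1$.

By stability, there is $\nu>0$ such that the gain remains below one when $C^\top C$ is replaced by $Q=C^\top C+2\nu I$. Define

$$Y_T(p)[x(0)]=\sup_u\int_0^T\big(Q[x]-|u|^2\big)\,dt.$$

Stability and the strict gain bound give $0\preceq Y_T(p)\preceq cI$, uniformly in $T$ and $p$. Also $Y_T\succ0$ for $T>0$.

Write $\sigma_tp=p(t+\cdot)$. By finite-horizon linear-quadratic theory, $t\mapsto Y_{T-t}(\sigma_tp)$ solves

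$$-\dot Y=\operatorname{Ric}(Y):=A^\top Y+YA+Q+YBB^\top Y,\qquad Y(T)=0.$$

In particular, $Y_T(p)$ is continuous in $(T,p)$. Put

$$X(p)=\frac1L\int_0^LY_T(p)\,dT,\quad\text{so that}\quad X(\sigma_tp)=\frac1L\int_t^{t+L}Y_{T-t}(\sigma_tp)\,dT.$$

Differentiating, and using the matrix convexity of $\operatorname{Ric}$, gives

$$\dot X=\frac{Y_L}{L}-\frac1L\int_0^L\operatorname{Ric}(Y_T)\,dT\preceq\frac cLI-\operatorname{Ric}(X).$$

For $L\ge c/\nu$, it follows that $\mathcal L_1(X)\preceq-\nu I$.

Both $X\succ0$ and $\dot X$ are continuous functions on the compact space $\mathcal P$. Hence (8) is a certified system whose coefficients are continuous functions on $\mathcal P$, evaluated at $\sigma_tp$.

The derivatives at zero separate the points of $\mathcal P$. By the Stone–Weierstrass theorem, these coefficient functions are uniform limits of polynomials in finitely many derivatives. Sufficiently close approximants remain certified along $\mathcal P$.

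Compactness and shift invariance imply that $\mathcal P\subseteq\mathcal P_k$ for every $k$, with suitable compact $V_1,\dots,V_k$. Thus every such approximant belongs to $\mathcal C_1$ by Prop. 2. By (F3), so does $G$. ∎

The threshold in Thm. 3 is sharp. For a positive log-convex sequence $(\mu_j)_{j\ge0}$, let $\mathbb P=[-\mu_0,\mu_0]$ and

$$\mathcal P_\mu=\{p\in C^\infty(\mathbb R):\ \sup|p^{(j)}|\le\mu_j\text{ for all }j\ge0\}.$$

**Theorem 4.** *If $\sum_j\mu_j/\mu_{j+1}=\infty$, every plant that is stable on $\mathcal P_\mu$ is γ-approximable for every positive $\gamma\ge\|G\|_{\mathcal P_\mu}$. Otherwise, there is a second-order plant, exponentially stable under arbitrary scheduling, that is not γ-approximable on $\mathcal P_\mu$ for any γ.*

*Proof.* The class is compact by the Arzelà–Ascoli theorem. If the sum diverges, the Denjoy–Carleman theorem [22, Thm. 19.11] states that a function with $\sup|f^{(j)}|\le2\mu_j$ and $f^{(j)}(0)=0$ for all $j$ vanishes identically. So Thm. 3 applies.

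Suppose that the sum converges. For any positive, nonincreasing, summable sequence $(a_j)$, the convolution of the uniform densities on $[0,a_j]$ is a smooth density of compact support. Its $j$th derivative is bounded by $2^j/(a_0\cdots a_j)$ [23, Thm. 1.3.5]. Take $a_j=2\mu_{j-1}/\mu_j$ for $j\ge1$ and $a_0=a_1$, and multiply the density by $a_0\mu_0$. This gives a nonzero $\varphi\ge0$ in $\mathcal P_\mu$, supported in $[0,\ell]$ for some integer $\ell$.

The following plant is modeled on the extremal examples of Ando and Shih [21]. Let $B=C=I$ and

$$A(p)=-\alpha I+\max(p,0)\begin{bmatrix}0&0\\1&-1\end{bmatrix}+\max(-p,0)\begin{bmatrix}-1&-1\\0&0\end{bmatrix}.$$

For every scheduling signal, the maximum norm of the free state decays at rate at least α. Put $\vartheta=1-e^{-\int\varphi}$, and choose $\alpha>0$ with $e^{-2\alpha\ell}(1+\vartheta^2)>1$.

Suppose that this plant is γ-approximable. Apply Lemma 4 with a single node and the arcs $0$, $\varphi$ and $-\varphi$. It gives $X\succ0$ such that $X[x]$ does not increase over either nonzero arc when $u=0$.

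The arc $\varphi$ maps $(1,0)$ to $e^{-\alpha\ell}(1,\vartheta)$. The arc $-\varphi$ maps $(0,1)$ to $e^{-\alpha\ell}(-\vartheta,1)$. Adding the two inequalities gives

$$e^{-2\alpha\ell}(1+\vartheta^2)\operatorname{tr}X\le\operatorname{tr}X,$$

which is a contradiction. ∎

## IV. Examples

### A. An explicit model

Consider

$$\dot x=-x+e^{-p}u,\qquad y=e^px,\qquad|p|\le L,\quad|\dot p|\le\tfrac12.$$

A constant $X$ with $\mathcal L_\gamma(X)\le0$ must satisfy $X\ge e^{2L}/2$ at $p=L$, and $X\le2\gamma^2e^{-2L}$ at $p=-L$. Hence $\gamma\ge e^{2L}/2$, which exceeds $11000$ for $L=5$.

On the other hand, $X=2e^{2p}$ gives $\mathcal L_2(X)=e^{2p}(4\dot p-2)\le0$. By Thm. 1, the plant is 2-approximable for every $L$.

Here the mechanism can be written in closed form. With $\tau=t-s$ and $\Delta=p(t)-p(s)$, the impulse response of the plant is $e^{-\tau+\Delta}$. Each oscillator

$$\dot z_\lambda=\tfrac12(-1+i\lambda)z_\lambda+e^{i\lambda p}u,\qquad y_\lambda=e^{-i\lambda p}z_\lambda$$

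has a constant certificate at level 2. Averaging the outputs with density $1/(\pi(1+\lambda^2))$ gives the impulse response

$$e^{-\tau/2-|\tau/2-\Delta|}.$$

This equals the response of the plant whenever $\Delta\le\tau/2$. When the scheduling rises faster than allowed, the model reduces its response where the plant would amplify it.

### B. A plant that fast scheduling destabilizes

Let $S(p)=\operatorname{diag}(e^p,e^{-p})$, $|p|\le1$, $B=S^{-1}$, $C=S$ and

$$A(p)=\begin{bmatrix}-1&e^{-2p}\\-e^{2p}&-1\end{bmatrix}.$$

For constant $p$, the vector $Sx$ rotates at unit speed and decays at unit rate. Switching between $p=-1$ and $p=1$ after every quarter turn multiplies the norm of a suitable solution by $e^{2-\pi/2}>1$ each time. The plant therefore has no constant Lyapunov matrix.

For $|\dot p|\le1/2$, however, it is stable, and $X=2S^2$ satisfies $\mathcal L_2(X)\preceq0$. On this class it is approximated arbitrarily well by models that are 2-Lipschitz for all scheduling sequences, including the destabilizing one.

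## V. Conclusions

With free order and fast sampling, the constant Lyapunov matrix in the parameterization of [1] costs much less than the analysis of a fixed realization suggests. Under convex bounds on $k$ derivatives of the scheduling, the models approximate exactly those stable plants, minimal at the origin, that satisfy the derivative-dependent storage condition (10). On compact quasi-analytic classes, they approximate every stable plant at its true gain.

These results concern approximation of strictly proper plants, and they do not address the convergence of training. The constructed coefficients may oscillate rapidly in $p$, and the sampling time may have to be very small. An order bound is proved only under the assumptions of Thm. 2.

## Appendix

**Lemma 1.** *Let $G$ be the operator of a system certified with margin $a$. Suppose that the matrix (7) satisfies $R\preceq(\bar a-a)I$. Let $G^s$ be the operator of $(A+(1-s)R,B,C)$. For every integer $q\ge1$ and every $0<\eta\le1$, there are at most $17q^2\bar a/(a\eta)$ pairs $(\lambda_j,c_j)\in\mathbb R\times\mathbb C$ such that*

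$$\sum_j|c_j|\le1+\eta,\qquad\Big\|G-\sum_jc_jG^{i\lambda_j}\Big\|_{\mathcal P}\le c\,2^{-q},$$

*where $c$ is absolute.*

*Proof.* Put $b=a/(2\bar a)\le1/2$. For $G^s$, the left-hand side of (4) equals $-2aI-2(\operatorname{Re}s)R$. Since $0\preceq R\preceq(\bar a-a)I$, it is uniformly negative definite for $\operatorname{Re}s\ge-2b$. By (F1) and (F3), $G^s$ is holomorphic there and has norm at most one. Also $G^1=G$.

Define

$$g_0(s)=\Big(\int_0^1e^{-\eta sr/q}\,dr\Big)^q,\qquad g=g_0/g_0(1).$$

Jensen's inequality gives $g_0(1)\ge e^{-\eta/2}$. Hence $|g|\le e$ on $\operatorname{Re}s\ge-b$, and for real λ,

$$|g(i\lambda)|\le e^{\eta/2}\min\Big\{1,\Big(\frac{2q}{\eta|\lambda|}\Big)^q\Big\}. \tag{12}$$

The Poisson formula for the right half-plane gives

$$G=\int_{\mathbb R}f(\lambda)\,d\lambda,\qquad f(\lambda)=\frac{g(i\lambda)\,G^{i\lambda}}{\pi(1+\lambda^2)}.$$

We use the following estimate [24, Thm. 5.1]. Suppose that a function is holomorphic in $|\operatorname{Im}\lambda|<b$, decays uniformly there, and has $L_1$ norm at most $K$ on each horizontal line. Then the trapezoidal rule with step $\Delta$ has error at most $2K/(e^{2\pi b/\Delta}-1)$.

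In this strip, $|1+\lambda^2|\ge3/4+(\operatorname{Re}\lambda)^2$. The estimate therefore applies with $K=4$ to $\langle v,f(\lambda)u\rangle$, for every $p$ and all unit vectors $u,v$. With $\Delta=b/q$, the error in $\|\cdot\|_{\mathcal P}$ is at most $8/(e^{2\pi q}-1)$.

Next,

$$\sum_{j\in\mathbb Z}\frac{\Delta}{\pi(1+j^2\Delta^2)}=\coth(\pi/\Delta)=1+O(2^{-q}).$$

By (12), discarding the nodes with $|j\Delta|>4q/\eta$ costs $O(2^{-q})$. For the remaining nodes, put

$$\lambda_j=j\Delta,\qquad c_j=\tanh(\pi/\Delta)\,\frac{\Delta\,g(i\lambda_j)}{\pi(1+\lambda_j^2)}.$$

The total error is $O(2^{-q})$, and $\sum|c_j|\le e^{\eta/2}\le1+\eta$. The number of nodes is at most $1+8q^2/(b\eta)\le17q^2\bar a/(a\eta)$. ∎

**Lemma 2.** *Let $1\le r\le k$, $\xi=\xi_r$ and $d=mr$. Consider a system of order $N$,*

$$\dot z=\Big(A(\xi)+i\sum_{j=1}^d\dot\xi^jH_j(\xi)\Big)z+B(\xi)u,\qquad y=C(\xi)z. \tag{13}$$

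*Suppose that all functions are continuous, that the $H_j$ are Hermitian, and that $(A,B,C)$ satisfies (4) on $\Xi_r$. Then its operator is a limit of operators of systems of order $2dN$ whose coefficients are continuous functions of $\xi$ satisfying (4) on $\Xi_r$. In particular, it belongs to $\mathcal C_r$.*

*Proof.* Since $\dot\xi$ is bounded, (F3) allows us to assume that the $H_j$ are polynomials. For large $K$, define

$$S_{j\pm}=\Big(\frac I{2d}\pm\frac{H_j}{2K}\Big)^{1/2},\qquad U(\xi)=\operatorname{col}_{j,\pm}\big(e^{\mp iK\xi^j}S_{j\pm}\big).$$

Then $U^*U=I$. Along $\mathcal P$, we have $\dot S_{j\pm}=O(1/K)$. Since $S_{j+}^2-S_{j-}^2=H_j/K$, it follows that

$$\dot U^*U=i\sum_j\dot\xi^jH_j+O(1/K). \tag{14}$$

Let $\Pi=UU^*$ and $\kappa\ge a$. Consider

$$\dot x=\big(UAU^*-\kappa(I-\Pi)\big)x+UBu,\qquad y=CU^*x.$$

Its coefficients depend only on $\xi$. For this system, the left-hand side of (4) is at most $-2a\Pi-2\kappa(I-\Pi)\preceq-2aI$. In particular, $\|x\|\le\|u\|/\sqrt{2a}$.

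The components $z=U^*x$ and $w=(I-\Pi)x$ satisfy

$$\dot w=-\kappa w-\dot\Pi x,\qquad\dot z=(A+\dot U^*U)z+\dot U^*w+Bu,\qquad y=Cz.$$

The first equation gives $\|\dot U^*w\|\le c_K\|u\|/\kappa$, with $c_K$ independent of κ and $p$. By (14) and (F3), the operator differs from that of (13) by $O(1/K)+O(c_K/\kappa)$. Choose first $K$ and then κ sufficiently large. ∎

**Lemma 3.** *If $1\le r<k$, then $\mathcal C_{r+1}\subseteq\mathcal C_r$.*

*Proof.* Write $\xi=\xi_{r+1}$, which is uniformly Lipschitz along $\mathcal P$. By (F3), it suffices to treat a certified system $G$ whose coefficients are polynomials in $\xi$.

*Step 1: Constant input and output matrices.* Let $D=d/dt$ with zero initial condition, and let $\mathcal F=\omega(D+\omega+1)^{-1}$. This filter has the certified realization $(-(\omega+1)I,\sqrt\omega I,\sqrt\omega I)$. Hence $\mathcal FG\mathcal F$ is certified, has a polynomial state matrix, and has constant input and output matrices.

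With $\mathcal R=(D-A)^{-1}$, the operators

$$DG=CB+(\dot C+CA)\mathcal RB,\qquad GD=CB+C\mathcal R(AB-\dot B)$$

are uniformly bounded. Moreover, $I-\mathcal F=(D+1)(D+\omega+1)^{-1}$ and $\|(D+\omega+1)^{-1}\|\le1/\omega$. Thus $\|\mathcal FG\mathcal F-G\|_{\mathcal P}=O(1/\omega)$, and we may assume that $B$ and $C$ are constant.

By Lemma 1 and the absolute convexity of $\mathcal C_r$, we may further assume that

$$A=A_c+iH(\xi),\qquad A_c=-aI-\tfrac12(BB^*+C^*C),$$

where $H$ is a Hermitian matrix polynomial.

*Step 2: Linearization.* List the monomials of degree at most $\deg H$ in order of increasing degree. Each nonconstant monomial is a variable times an earlier one. Consequently, there are constant matrices $\hat H,J$ and an affine, unit lower triangular $\Gamma(\xi)$ such that $H=\hat H\Gamma^{-1}J$. Put

$$L=\begin{bmatrix}0&\Gamma^*\\ \Gamma&0\end{bmatrix},\qquad F=\begin{bmatrix}\hat H^*/2\\ J\end{bmatrix}.$$

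Then $L$ is affine, Hermitian and invertible, and $F^*L^{-1}F=(H+H^*)/2=H$.

*Step 3: Fast states.* For small $\beta>0$, consider

$$\dot z=A_cz-F^*w+Bu,\qquad\beta^2\dot w=-(iL+\beta I)w+Fz,\qquad y=Cz. \tag{15}$$

In the coordinates $(z,\beta w)$, this system is certified with margin $\min(a,1/\beta)=a$ for every value of $\xi$. The variable $\xi=(\xi_r,p^{(r)})$ enters affinely, and only through a skew-Hermitian term. Since $p^{(r)}$ is part of $\dot\xi_r$, Lemma 2 shows that the operator of (15) belongs to $\mathcal C_r$.

It remains to let $\beta\to0$. Put $K=(iL+\beta I)^{-1}F$. Since $|(iL+\beta I)^{-1}|\le|L^{-1}|$, both $K$ and $\dot K$ are bounded uniformly in β. Also $-F^*K=iH+O(\beta)$. With $e=w-Kz$,

$$\dot z=(A_c-F^*K)z-F^*e+Bu,\qquad\dot e=-\beta^{-2}(iL+\beta I)e-\tfrac d{dt}(Kz). \tag{16}$$

The second equation has decay rate $1/\beta$. Therefore

$$\|e\|\le\beta\big\|\tfrac d{dt}(Kz)\big\|\le c\beta\big(\|z\|+\|e\|+\|u\|\big).$$

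By (F1), $\|z\|\le c\|u\|$, so $\|e\|=O(\beta)\|u\|$. The first equation in (16) and (F3) now show that the operator of (15) tends to $G$. ∎

For the last lemma, fix a set of *nodes* containing a node $0$, and a family of *arcs*. An arc is a function $[0,T]\to\mathbb P$, with $T$ a positive dyadic rational, that is labeled by an initial and a terminal node. Assume the following.

- (a) The zero function on $[0,1]$ is an arc from $0$ to $0$.
- (b) Every concatenation of consecutive arcs from $0$ to $0$, extended by zero, belongs to $\mathcal P$.
- (c) Every node is joined to $0$ in both directions by arcs of uniformly bounded length.

**Lemma 4.** *Suppose that (a)–(c) hold, that the plant is γ-approximable on $\mathcal P$, and that $(A(0),B(0),C(0))$ is controllable and observable. Then there are constants $0<c_1\le c_2$ and matrices $c_1I\preceq X_\zeta\preceq c_2I$, one for each node, such that*

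$$X_{\zeta'}[x(T)]+\int_0^T|y|^2dt\le X_\zeta[x(0)]+\gamma^2\int_0^T|u|^2dt \tag{17}$$

*for every solution of (3) along every arc from $\zeta$ to $\zeta'$.*

*Proof.* Choose $\mathcal M_N\in\mathscr M^\gamma$ with $d_{h_N}(G,\mathcal M_N)\to0$, where $h_N=2^{-N}$. Use state coordinates in which $\mathcal X=I$.

An *experiment ending at* $\zeta$ is a concatenation of arcs from $0$ to $\zeta$, together with an $L_2$ input $u$. For an experiment $e$, let $x(e)$ be the final plant state. For large $N$, its duration is a multiple of $h_N$. Let $z_N(e)$ then be the final state of $\mathcal M_N$ under the input $E_{h_N}^*u$. By (2), $|z_N(e)|\le\gamma\|u\|$.

By (b) and (c), the scheduling signal of $e$ extends to a member of $\mathcal P$. Since $d_{h_N}\to0$ and $E_{h_N}E_{h_N}^*\to I$ strongly, the held model output converges in $L_2$ to the plant output during the experiment.

Extend $x(\cdot)$ and $z_N(\cdot)$ linearly to finite formal real combinations of experiments ending at $\zeta$. Fix a free ultrafilter $\mathcal U$ on the positive integers, and put

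$$Q(e)=\lim_{N\to\mathcal U}|z_N(e)|^2,\qquad X_\zeta[x]=\inf\{Q(e):x(e)=x\}.$$

The function $Q$ is a positive semidefinite quadratic form.

Any $x$ can be reached at $\zeta$ with input energy at most $c|x|^2$. To do so, use controllability on the zero arc, and then follow a connecting arc with zero input. The transition matrices of connecting arcs have uniformly bounded inverses. Thus $X_\zeta[x]\le c_2|x|^2$. Moreover, $X_\zeta$ is a quadratic form, because it is the squared seminorm of a quotient of a semi-inner-product space.

Now take an arc from $\zeta$ to $\zeta'$, an input $u$ on it, and a combination $e$ with $x(e)=x(0)$. Form $e'$ by appending the arc, with zero input, to each experiment in $e$. Then add one experiment that reaches $\zeta$ with zero input and applies $u$ on the arc. By linearity, $x(e')=x(T)$.

For large $N$, the model receives the same samples of the arc in all these experiments. Hence $z_N(e')$ is the state reached from $z_N(e)$ along the arc, under the input $E_{h_N}^*u$. The corresponding held output $y_N$ converges to $y$, since it is a fixed finite combination of convergent outputs. By (2),

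$$|z_N(e')|^2+\|y_N\|^2\le|z_N(e)|^2+\gamma^2\|u\|^2.$$

Passing to the limit and taking the infimum over $e$ proves (17).

Finally, apply (17) with $u=0$ along a connecting arc from $\zeta$ to $0$, and then along the zero arc. Observability at $p=0$ gives $X_\zeta\succeq c_1I$, uniformly in $\zeta$. ∎
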